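\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\L}{\mathbb{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\rank}{\mathop{\rm rank}\nolimits}
\newcommand{\range}{\mathop{\rm range}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\Mini}{\mathop{\rm Minimize}}

\begin{document}

\title{Uniqueness and minimality of the Burer--Monteiro model for semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniqueness and minimality of the Burer--Monteiro model}
\institute{}
\maketitle

\begin{abstract}
The Burer--Monteiro model describes the $n\times n$ positive semidefinite matrices of rank at most $r<n$ by $nr$ variables. Of these, $r(r-1)/2$ are redundant, and they prevent local minima from being strict. Triangular factorizations have been proposed to remove them. We show that the redundancy is necessary, by proving three results about arbitrary parametrizations. Firstly, up to a surjective affine substitution, the Burer--Monteiro factorization is the only quadratic parametrization that adds no spurious local minimum to any linear semidefinite program. Secondly, if $2\le r\le n-2$, then no continuous parametrization by a manifold makes unique solutions strict without adding spurious local minima. This range of $r$ is exact. Thirdly, the least number of redundant variables of a $C^2$ parametrization with a uniform strict saddle property near a matrix of rank $k<r$ is exactly $(r-k)(r-k-1)/2$. In particular, $nr$ variables are necessary and sufficient for this property to hold everywhere.
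\end{abstract}

\section{Introduction}
The subject of this paper is the reformulation of the {\it semidefinite program}
\[
(\mbox{SDP})\quad \Mini_{X\in\S^n}\ \langle C,X\rangle\quad \mbox{subject to}\quad \A(X)=b,\ X\succeq O
\]
as a nonlinear program. Here $\S^n$ is the space of real symmetric matrices of order $n$ with the trace inner product, and the data are $C\in\S^n$, $b\in\R^m$ and a linear map $\A\colon\S^n\to\R^m$.

Solutions of (SDP) often have low rank. Burer and Monteiro \cite{BM03,BM05} therefore substitute $X=RR^\top$ with $R\in\R^{n\times r}$. Their model has $nr$ variables, while the set
\[
\K=\K^n_r:=\{X\in\S^n\colon X\succeq O,\ \rank X\le r\}
\]
has dimension $D:=nr-\frac{r(r-1)}2$. The difference comes from the symmetry $R\mapsto RU$ with $U$ orthogonal, which for $r\ge2$ also prevents every nonzero local minimum from being strict. Yamakawa, Ikegami, Fukuda and Yamashita \cite{YIFY} looked for a model with fewer variables and strict local minima that retains the guarantees of the original one. They proposed to take $R$ lower triangular, which leaves exactly $D$ variables. A similar device is used for correlation matrices in \cite{GP07}. This raises the question of whether any parametrization of $\K$, triangular or not, can achieve these aims.

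Earlier results on the size of the Burer--Monteiro model keep the factorization fixed and ask how large $r$ must be \cite{BVB20,OSV22,WW20}. Levin, Kileel and Boumal \cite{LKB} vary the parametrization. They prove that it preserves local minima for all continuous objectives if and only if it is an open map, and they decide this and related properties for many given parametrizations. Ding and Wright \cite{DW25} show that the substitution $X=Y^2$ with $Y$ symmetric can create local minima. Dym, Lawrence and Siegel \cite{DLS24} use algebraic topology to show that a factor $R$ cannot be chosen continuously from $X$ when $r<n$. That result does not restrict models whose variables are not a factor, or which are many-to-one. To our knowledge, no lower bound beyond $D$ was known for the number of variables of a general model.

We answer the question for three classes of parametrizations.
\begin{itemize}
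\item {\it Quadratic maps} turn (SDP) into a quadratically constrained quadratic program, as in \cite{BM03,YIFY}. We prove that every quadratic map onto $\K$ is the Burer--Monteiro factorization restricted to a linear subspace. If the subspace is proper, then the model has a spurious local minimum on a strictly feasible SDP on which the Burer--Monteiro model has none (Theorem~\ref{th:quad}). Thus not even one variable can be saved.
\item For {\it continuous maps} from arbitrary manifolds, strictness is incompatible with the absence of new local minima exactly when $2\le r\le n-2$ (Theorem~\ref{th:cont}).
\item For {\it $C^2$ maps} with a uniform strict saddle property near a matrix of rank $k<r$, the least number of variables is $D+\frac{(r-k)(r-k-1)}2$. It is attained by making only the first $k$ rows of $R$ triangular (Theorem~\ref{th:smooth}). The lower bound extends to parametrizations designed for one fixed feasible set, such as that of the max-cut relaxation.
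\end{itemize}
These are worst-case statements. They do not preclude a reduced model from working well on particular or generic data.

Section~2 contains the definitions and a family of test problems. Sections~3, 4 and 5 treat quadratic, continuous and smooth parametrizations, respectively. Section~6 concludes.

We assume $1\le r<n$ unless stated otherwise. The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, $\nabla$ for the derivative, and $\lambda_{\min}$ for the least eigenvalue. Manifolds are Hausdorff, second countable, of one fixed dimension and without boundary. A map into a subset of $\S^n$ is called open if it is open for the relative topology of that subset. A map is {\it discrete} if all its fibers are discrete sets. Finally, $r_m$ is the largest integer $j$ with $\frac{j(j+1)}2\le m$.

\section{Preliminaries}
We first formulate the two properties wanted of a model. We then collect the facts used in the proofs.

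\subsection{Nonlinear optimization models for SDP}
A {\it parametrization} is a continuous map $\varphi$ from a manifold $M$ onto $\K$. It defines the model
\[
(\mbox{P}_\varphi)\quad \Mini_{y\in M}\ \langle C,\varphi(y)\rangle\quad\mbox{subject to}\quad \A(\varphi(y))=b.
\]
As in \cite{YIFY}, we write (NSDP$_r$) for the model given by $R\mapsto RR^\top$, and (LRSDP$_r$) for (SDP) with the additional constraint $X\in\K$. If $r\ge r_m$ and (SDP) is solvable, then it has a solution in $\K$ \cite{Ba95,Pa98}. A local minimum that is not global is called {\it spurious}.

\begin{definition}
An instance of (SDP) is {\it benign} if $r\ge r_m$, its optimal solution is unique, and (NSDP$_r$) has no spurious local minimum. A parametrization $\varphi$ is
\begin{itemize}
\item {\it faithful} if (P$_\varphi$) has no spurious local minimum on any benign instance;
\item {\it strict} if, on every benign instance, all global minima of (P$_\varphi$) are strict local minima.
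\end{itemize}
\end{definition}

Faithfulness is a weak requirement. It involves only linear problems, and only those on which the Burer--Monteiro model already succeeds.

The following estimates are direct consequences of the work of Ge, Jin and Zheng \cite{GJZ17}.

\begin{lemma}\label{lem:bm}
Let $X'\in\K$, $g(R):=\|RR^\top-X'\|^2$ and $\delta:=\|RR^\top-X'\|$, where $R\in\R^{n\times r}$.
\begin{itemize}
\item[(i)] There is $R'\in\R^{n\times r}$ with $R'R'^\top=X'$ and $\|R-R'\|^2\le\sqrt{2r}\,\delta$. In particular, $R\mapsto RR^\top$ is an open map onto $\K$.
\item[(ii)] With $c:=1/(4\sqrt{2r})$, we have $\|\nabla g(R)\|\ge c\delta^{3/2}$ or $\lambda_{\min}(\nabla^2g(R))\le-c\delta$.
\end{itemize}
\end{lemma}
\noindent{\it Proof.}
Let $R'$ be a factor of $X'$ nearest to $R$, and put $\Delta:=R-R'$. By \cite[Lemmas 6 and 7]{GJZ17},
\[
\|\Delta\Delta^\top\|^2\le2\delta^2,\qquad
\nabla^2g(R)[\Delta,\Delta]=2\|\Delta\Delta^\top\|^2-6\delta^2+4\langle\nabla g(R),\Delta\rangle .
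\]
Since $\|\Delta\|^2\le\sqrt r\,\|\Delta\Delta^\top\|$, we obtain (i). If $\|\nabla g(R)\|<c\delta^{3/2}$, then $4\langle\nabla g(R),\Delta\rangle\le\delta^2$. Hence $\nabla^2g(R)[\Delta,\Delta]\le-\delta^2\le-c\delta\|\Delta\|^2$, and $\Delta\ne O$. \qed
\bigskip

We shall count constraints as follows. Let $\Pi$ be the orthogonal projector onto a subspace $V\subset\R^n$ of dimension $v$, and let $\E$ be a $j$-dimensional affine space of symmetric matrices with ranges in $V$. Then $\Pi X\Pi\in\E$ amounts to $\frac{v(v+1)}2-j$ equations. For $X\succeq O$, the condition $X\in\E$ needs just one more, namely $\langle I-\Pi,X\rangle=0$.

\begin{lemma}\label{lem:basic}
An open parametrization maps local minima of {\rm (P$_\varphi$)} to local minima of {\rm (LRSDP$_r$)}, and it is faithful. A parametrization is strict if and only if it is discrete.
\end{lemma}
\noindent{\it Proof.}
An open map sends each neighborhood of $y$ onto a neighborhood of $\varphi(y)$ in $\K$, which gives the first claim. By continuity, each factor of a local minimum of (LRSDP$_r$) is a local minimum of (NSDP$_r$). Faithfulness follows.

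On a benign instance, the global minima of (P$_\varphi$) form the fiber over the solution. So they are all strict exactly when this fiber is discrete. Moreover, each $X\in\K$ is the solution of a benign instance, since the feasible set $\{X\}$ can be described by at most $\frac{r(r+1)}2+1$ equations. \qed

\subsection{A family of benign instances}
Let $R\in\R^{n\times r}$ have rank $k\ge1$, and let $a\in\range R^\top$ be a unit vector. Take $z\in\R^n$ and $Y\in\R^{n\times(r-k)}$ such that $V:=\range[R\ z\ Y]$ has dimension $r+1$, and let $\Pi$ be the orthogonal projector onto $V$. The matrix
\begin{equation}\label{eq:X}
X(s,u):=(R+sza^\top)(R+sza^\top)^\top+(u-s^2)zz^\top+uYY^\top
\end{equation}
is an affine function of $(s,u)\in\R^2$, and $X(0,0)=RR^\top$. Let $\E$ be its image.

\begin{lemma}\label{lem:par}
The map $(s,u)\mapsto X(s,u)$ is injective, and $X(s,u)\in\K$ if and only if $u=s^2$. There is $x\in V$ such that $x^\top X(s,u)x=(s-1)^2+u-s^2$. For this $x$, the problems
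\begin{align}
&\Mini\ \langle xx^\top,X\rangle &&\mbox{\rm subject to}\quad X\in\E,\ X\succeq O,\label{eq:I}\\
&\Mini\ \langle xx^\top+I-\Pi,X\rangle &&\mbox{\rm subject to}\quad \Pi X\Pi\in\E,\ X\succeq O\label{eq:II}
\end{align}
are benign and have optimal value $0$. Problem \eqref{eq:II} satisfies $r\ge r_{m+1}$, is strictly feasible, and has a strictly complementary solution.
\end{lemma}
\noindent{\it Proof.}
Let the columns of $A\in\R^{r\times k}$ be an orthonormal basis of $\range R^\top$. For each $s$, the columns of $T_s:=[(R+sza^\top)A\ \ z\ \ Y]$ are a basis of $V$, and
\[
X(s,u)=T_s\,{\rm diag}(I_k,\ u-s^2,\ uI_{r-k})\,T_s^\top .
\]
Thus $X(s,u)\succeq O$ if and only if $u\ge s^2$. This region contains no line, so the affine map is injective. The rank is $r+1$ if $u>s^2$, and at most $r$ if $u=s^2$. Choose $x\in V$ with $(R+za^\top)^\top x=0$, $z^\top x=1$ and $Y^\top x=0$. Then $(R+sza^\top)^\top x=(s-1)a$, which gives the stated formula. Consequently, $X(1,1)$ is the unique solution of both problems, with value $0$.

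Problem \eqref{eq:II} has $m=\frac{(r+1)(r+2)}2-2$ constraints and \eqref{eq:I} has one more. Hence $r\ge r_{m+1}$ for the former and $r\ge r_m$ for the latter. The matrix $X(0,1)+I-\Pi$ is strictly feasible for \eqref{eq:II}. Its cost matrix is a dual slack of rank $n-r$ that annihilates $X(1,1)$, which has rank $r$.

By Lemmas~\ref{lem:bm} and \ref{lem:basic}, it remains to show that (LRSDP$_r$) has no spurious local minimum. For \eqref{eq:I}, that problem is to minimize $(s-1)^2$ over $s\in\R$. For \eqref{eq:II}, let $X\in\K$ be feasible with $(I-\Pi)X\ne O$. Congruence by $\Pi+t(I-\Pi)$, with $t<1$ close to $1$, preserves feasibility and lowers the cost. So every local minimum lies in $\E$, and the previous case applies. \qed

\subsection{Local structure of the feasible set}
Let $\F:=\{X\in\K\colon\A(X)=b\}$. We allow $m=0$, in which case $\F=\K$. Following \cite{AHO97}, we call $X_0\in\F$ {\it nondegenerate} if $\A$ maps $\{X_0G+G^\top X_0\colon G\in\R^{n\times n}\}$ onto $\R^m$. For $m=0$, every point is nondegenerate. The next fact is standard.

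\begin{lemma}\label{lem:prod}
Let $X_0\in\F$ be nondegenerate of rank $k$, and put $\ell:=nk-\frac{k(k-1)}2-m$. There is a smooth change of coordinates near $X_0$ in $\S^n$ that identifies a neighborhood of $X_0$ in $\F$ with a neighborhood of $(0,O)$ in $\R^\ell\times\K^{n-k}_{r-k}$, and $X_0$ with $(0,O)$.
\end{lemma}
\noindent{\it Proof.}
Partition $X$ according to $\R^n=\range X_0\oplus\ker X_0$, and let $S:=X_{22}-X_{21}X_{11}^{-1}X_{21}^\top$. Near $X_0$, the triple $(X_{11},X_{21},S)$ is a coordinate system, and $X\in\K$ if and only if $S\in\K^{n-k}_{r-k}$. By nondegeneracy, the derivative of $\A(X)$ with respect to $(X_{11},X_{21})$ is surjective at $X_0$. Hence $m$ of these $\ell+m$ coordinates can be replaced by $\A(X)-b$. \qed

\section{Quadratic models}
One way to obtain a quadratic parametrization is to restrict $R$ to a linear subspace, such as the triangular matrices. We first prove that there is no other way. This is not automatic. If $Q(w)\succeq O$ is quadratic in $w$, then $x^\top Q(w)x$ is a nonnegative biquadratic form, and such forms need not be sums of squares \cite{Ch75}.

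Let $Q\colon\R^d\to\S^n$ be a homogeneous quadratic map with $Q(\R^d)=\K$. For $x\in\R^n$, define the positive semidefinite matrix $P(x)\in\S^d$ by
\[
w^\top P(x)w=x^\top Q(w)x\qquad(w\in\R^d).
\]
Note that $P(x)w=0$ if and only if $Q(w)x=0$.

\begin{lemma}\label{lem:rank}
We have $\rank P(x)\le r$ for all $x$. Moreover, there is a basis $x_1,\ldots,x_n$ of $\R^n$ such that, for distinct indices $i,j,l$,
\[
\rank(P(x_i)+P(x_j))\ge2r,\qquad \rank(P(x_i)+P(x_j)+P(x_l))\ge3r-1 .
\]
\end{lemma}
\noindent{\it Proof.}
The set $\{(w,x)\colon\rank Q(w)=r,\ Q(w)x=0\}$ is a vector bundle of rank $n-r$ over an open subset of $\R^d$, hence a smooth manifold of dimension $d+n-r$. Since $Q$ is onto $\K$ and $r<n$, its projection to $x\in\R^n$ is surjective. By Sard's theorem, almost every fiber has dimension $d-r$. The fiber over $x$ is a nonempty open subset of $\ker P(x)$. Thus $\rank P(x)=r$ for almost every $x$, and $\rank P(x)\le r$ for all $x$.

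For a subspace $V\subset\R^n$, put $W_V:=\{w\colon\range Q(w)\subset V\}$. If $x_1,\ldots,x_j$ is a basis of $V^\perp$, then
\begin{equation}\label{eq:WV}
W_V=\ker(P(x_1)+\cdots+P(x_j)),
\end{equation}
so $W_V$ is a linear subspace. Let $d_k$ be the minimum of $\dim W_V$ over all $V$ of dimension $k$. We claim that
\begin{equation}\label{eq:inc}
d_k-d_{k-1}\ge\min\{k,r\}\qquad(k=1,\ldots,n).
\end{equation}
Take $V$ with $\dim V=k$ and $\dim W_V=d_k$. Put $h:=\min\{k-1,r\}$ and consider the semialgebraic set
\[
J:=\{(w,H)\colon H\mbox{ is a hyperplane of }V,\ w\in W_H,\ \rank Q(w)=h\}.
\]
We compute its dimension from its two projections; see \cite{BCR98}. The largest rank of $Q$ on $W_H$ is $h$, so the fiber over each $H$ is a nonempty open subset of $W_H$. Therefore $\dim J\ge d_{k-1}+k-1$. If $k>r$, the nonempty fibers over $w$ have dimension $k-1-r$, whence $\dim J\le d_k+k-1-r$. If $k\le r$, then $w$ determines $H$ and lies in $\{w\in W_V\colon\rank Q(w)<k\}$. This is a proper algebraic subset of $W_V$, so $\dim J\le d_k-1$. In both cases \eqref{eq:inc} follows.

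Since $d_n=d$ and $r\le n-1$, we obtain $d-d_{n-2}\ge2r$ and, if $n\ge3$, also $d-d_{n-3}\ge3r-1$. By \eqref{eq:WV}, the rank of $P(x_1)+\cdots+P(x_j)$ equals $d-d_{n-j}$ on a nonempty Zariski open set of $j$-tuples. Hence a generic basis has the required properties. \qed

\begin{proposition}\label{prop:fac}
If $\varphi\colon\R^d\to\S^n$ is a polynomial map of degree at most two with $\varphi(\R^d)=\K$, then $\varphi(w)=L(w)L(w)^\top$ for an affine map $L\colon\R^d\to\R^{n\times r}$ whose image is a linear subspace.
\end{proposition}
\noindent{\it Proof.}
After a translation, $\varphi(0)=O$. Each function $x^\top\varphi(\cdot)x$ is then minimal at $0$, so $\nabla\varphi(0)=0$ and $\varphi=Q$ is homogeneous. Take the basis of Lemma~\ref{lem:rank} and write $P(x_i)=L_iL_i^\top$ with $L_i\in\R^{d\times r}$. For distinct indices, $[L_i\ L_j]$ has rank $2r$ and $[L_i\ L_j\ L_l]$ has rank at least $3r-1$. Put $\alpha_i:=L_i^\top w$.

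Consider first a pair $i\ne j$. There is a quadratic form $\beta_{ij}$ such that
\[
w^\top P(sx_i+tx_j)w=s^2\|\alpha_i\|^2+2st\,\beta_{ij}(w)+t^2\|\alpha_j\|^2 .
\]
Nonnegativity gives $|\beta_{ij}(w)|\le\|\alpha_i\|\|\alpha_j\|$. The entries of $\alpha_i$ and $\alpha_j$ are part of a linear coordinate system of $\R^d$, and $\beta_{ij}$ vanishes whenever $\alpha_i=0$ or $\alpha_j=0$. Hence $\beta_{ij}(w)=\alpha_i^\top U_{ij}\alpha_j$ for some $U_{ij}\in\R^{r\times r}$. It follows that
\[
r\ge\rank P(x_i+x_j)=r+\rank(I-U_{ij}^\top U_{ij}),
\]
so $U_{ij}$ is orthogonal. Replacing $L_j$ by $L_jU_{1j}^\top$, we may assume that $U_{1j}=I$ for all $j>1$.

Now let $1<i<j$. For $\xi=(\xi_1,\xi_i,\xi_j)\in(\R^r)^3$, define
\[
G(\xi):=\|\xi_1+\xi_i+\xi_j\|^2+2\xi_i^\top(U_{ij}-I)\xi_j .
\]
For all $w$ and all real $t_1,t_i,t_j$, we have
\begin{equation}\label{eq:G}
G(t_1\alpha_1,t_i\alpha_i,t_j\alpha_j)=w^\top P(t_1x_1+t_ix_i+t_jx_j)w\ge0 .
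\end{equation}
We claim that the arguments of $G$ in \eqref{eq:G} are dense in $(\R^r)^3$. This is clear if $[L_1\ L_i\ L_j]$ has rank $3r$. Otherwise the triples $(\alpha_1,\alpha_i,\alpha_j)$ fill a hyperplane $c_1^\top\alpha_1+c_i^\top\alpha_i+c_j^\top\alpha_j=0$. None of $c_1,c_i,c_j$ is zero, because any two of the three blocks have rank $2r$ together. If the numbers $c_1^\top\xi_1$, $c_i^\top\xi_i$, $c_j^\top\xi_j$ are nonzero, we can rescale the blocks of $\xi$ so that they become $1,1,-2$. The rescaled triple lies in the hyperplane, which proves the claim.

Thus $G\ge0$ everywhere. Taking $\xi_1=-\xi_i-\xi_j$ yields $\xi_i^\top(U_{ij}-I)\xi_j\ge0$ for all $\xi_i,\xi_j$, so $U_{ij}=I$. Consequently, $x^\top Q(w)x=\|\sum_it_i\alpha_i\|^2$ for $x=\sum_it_ix_i$. The linear map defined by $L(w)^\top x_i:=L_i^\top w$ therefore satisfies $Q(w)=L(w)L(w)^\top$. \qed
\bigskip

We can now determine all faithful quadratic models.

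\begin{theorem}\label{th:quad}
Let $1\le r<n$, and let $\varphi\colon\R^d\to\K$ be a surjective polynomial map of degree at most two. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\varphi$ is faithful;
\item[(ii)] $\varphi$ is open;
\item[(iii)] $\varphi(w)=L(w)L(w)^\top$ for a surjective affine map $L\colon\R^d\to\R^{n\times r}$.
\end{itemize}
If they fail, and in particular if $d<nr$, then {\rm (P$_\varphi$)} has a spurious local minimum on a benign instance that satisfies $r\ge r_{m+1}$, is strictly feasible and has a strictly complementary solution.
\end{theorem}
\noindent{\it Proof.}
Lemmas~\ref{lem:bm} and \ref{lem:basic} give (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Suppose that (iii) fails. It suffices to construct the instance in the last assertion.

By Proposition~\ref{prop:fac}, $\varphi=LL^\top$, and there is a nonzero $B\in\R^{n\times r}$ with $\langle B,L(w)\rangle=0$ for all $w$. Put $\rho:=\rank B$ and $k:=r+1-\rho$. Then $1\le k\le r$ and $k\le n-\rho=\dim\ker B^\top$. Since $\varphi$ is onto $\K$, there is $w_0$ such that $R:=L(w_0)$ satisfies
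\[
\rank R=k,\qquad B^\top R=O .
\]
As $k>\dim\ker B$, some unit vector $a\in\range R^\top$ has $z:=Ba\ne0$. Choose $Y\in\R^{n\times(r-k)}$ so that the columns of $[z\ Y]$ are a basis of $\range B$, and scale it so that
\begin{equation}\label{eq:small}
\|B\|\,\|Y\|<\|z\|^2 .
\end{equation}
The space $V=\range R\oplus\range B$ has dimension $r+1$, so Lemma~\ref{lem:par} applies. We use the instance \eqref{eq:II}. The point $w_0$ is feasible with objective value $1$, while the optimal value is $0$. We show that $w_0$ is a local minimum.

Let the columns of $E\in\R^{r\times(r-k)}$ be an orthonormal basis of $\ker R$, and put $\Delta:=za^\top+YE^\top$. Since $RE=O$ and $a^\top E=0$, formula \eqref{eq:X} gives
\[
X(s,s^2)=(R+s\Delta)(R+s\Delta)^\top .
\]
If $w$ is feasible, then $\Pi\varphi(w)\Pi\in\E\cap\K$, so $\Pi\varphi(w)\Pi=X(s,s^2)$ for some $s$. When $s=0$, the objective value is at least $1$. It is therefore enough to exclude a feasible sequence $w_j\to w_0$ with all $s_j\ne0$.

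Along such a sequence $s_j\to0$. Two $n\times r$ factors of the same matrix differ by an orthogonal matrix, so $\Pi L(w_j)=(R+s_j\Delta)U_j$ with $U_j$ orthogonal. Passing to a subsequence, let $U_j\to U$. Then $RU=R$, and hence $a^\top U=a^\top$. From $\Pi B=B$ and $B^\top R=O$ we get
\[
0=\langle B,L(w_j)\rangle=\langle B,\Pi L(w_j)\rangle=s_j\langle B,\Delta U_j\rangle .
\]
Dividing by $s_j$ and taking the limit gives
\[
0=\langle B,za^\top\rangle+\langle B,YE^\top U\rangle\ge\|z\|^2-\|B\|\,\|Y\| ,
\]
which contradicts \eqref{eq:small}. \qed

\begin{remark}
For the triangular model with $n=3$ and $r=2$, the construction gives, up to a constant in the objective,
\[
\Mini_{X\succeq O}\ X_{11}-2X_{12}\quad\mbox{subject to}\quad X_{22}=X_{33}=1,\ X_{13}=X_{23}=0 .
\]
The solution is unique and has value $-1$, and $r=r_{m+1}$. Consider the lower triangular factor with rows $(0,0)$, $(0,1)$, $(1,0)$. For feasible triangular $S$ near it, the equation $X_{13}=S_{11}S_{31}=0$ forces the first row to vanish. So this factor is a local minimum with value $0$. Proposition~4 in the March 2021 version of \cite{YIFY}, which asserts that local minima are global under these hypotheses, therefore needs a further assumption.
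\end{remark}

\begin{remark}\label{rem:full}
The hypothesis $r<n$ cannot be dropped. For $n\ge2$, the map $(R,t)\mapsto RR^\top+t^2I$ on $\R^{n\times(n-1)}\times\R$ parametrizes the whole semidefinite cone with $n^2-n+1<n^2$ variables. It is open. Indeed, $t^2=\lambda_{\min}(X)$ depends continuously on $X$, and Lemma~\ref{lem:bm}(i) applies to $X-\lambda_{\min}(X)I$.
\end{remark}

\section{Continuous models}
Theorem~\ref{th:quad} leaves room for polynomials of higher degree, for angles and other transcendental coordinates, and for curved parameter spaces. We now show that, for $2\le r\le n-2$, none of these gives a strict and faithful model. The first step derives openness from the linear test problems.

\begin{lemma}\label{lem:open}
A strict and faithful parametrization is open.
\end{lemma}
\noindent{\it Proof.}
Let $y_0\in M$ and $X_0:=\varphi(y_0)$. By Lemma~\ref{lem:basic}, every sufficiently small closed coordinate ball $U$ around $y_0$ contains no other preimage of $X_0$. We show that $\varphi(U)$ is a neighborhood of $X_0$ in $\K$.

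Suppose first that $X_0\ne O$. Given $X'\in\K$, let $y$ minimize $\|\varphi(\cdot)-X'\|$ on $U$, and put $X:=\varphi(y)$ and $Z:=X-X'$. We have $\|X-X_0\|\le2\|X'-X_0\|$. So if $X'$ is close enough to $X_0$, then $X\ne O$ and $y$ is interior to $U$. Assume that $Z\ne O$. We distinguish two cases.

If $ZX\ne O$, write $X=RR^\top$ and take a unit vector $a\in\range R^\top$ with $ZRa\ne0$. Choose $z\notin\range R$ with $z^\top ZRa<0$, and choose $Y$ as required for Lemma~\ref{lem:par}. The derivative of $\|X(s,s^2)-X'\|^2$ at $s=0$ is $4z^\top ZRa<0$. Hence $X(s,s^2)\notin\varphi(U)$ for small $s>0$. For the instance \eqref{eq:I}, all feasible points near $y$ thus have $s\le0$ and value at least $1$. So $y$ is a spurious local minimum.

If $ZX=O$, then $X'=X-Z\in\K$ implies $-Z\succeq O$ and $\rank X+\rank Z\le r$. The line $X_t:=(1-t)X-tZ$ meets the semidefinite cone for $0\le t\le1$, and this segment lies in $\K$. Minimizing $-t$ on it is a benign instance with at most $\frac{r(r+1)}2$ constraints. For small $t>0$,
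\[
\|X_t-X'\|^2=t^2\|X\|^2+(1-t)^2\|Z\|^2<\|Z\|^2,
\]
so $X_t\notin\varphi(U)$. Again $y$ is a spurious local minimum.

Both cases contradict faithfulness, so $X'=X\in\varphi(U)$.

Now let $X_0=O$. Surjectivity gives $\dim M\ge1$. Put $\eta:=\min_{\partial U}\|\varphi\|>0$ and $G:=\{X\in\K\colon0<\|X\|<\eta\}$. The set $\varphi(U)\cap G$ is nonempty and closed in $G$, and it is open by the first part. Since $G$ is connected, $G\subset\varphi(U)$. \qed
\bigskip

The second step is topological. We use three classical results, in which $\dim$ is the covering dimension.
\begin{itemize}
\item[(T1)] If a locally compact separable metric space $S$ admits a continuous discrete map to a separable metric space $S'$, then $\dim S\le\dim S'$. This follows from \cite[Theorems III.2 and VI.7]{HW41}.
\item[(T2)] If $S\subset\R^N$ is closed, then the reduced homology of $\R^N\setminus S$, with coefficients in any field, vanishes in all degrees $i\le N-\dim S-2$. This is a consequence of Alexander duality \cite[Chapter 6]{Sp66}.
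\item[(T3)] The local degrees of a continuous, open and discrete map between connected oriented manifolds of equal dimension are either all positive or all negative. This is the Chernavskii--V\"ais\"al\"a theorem \cite{Ch64,Va66}.
\end{itemize}

\begin{proposition}\label{prop:top}
Let $2\le r\le n-2$, and let $X_0\in\F$ be nondegenerate with $\rank X_0\le r-2$. No continuous, open and discrete map from a manifold to $\F$ has $X_0$ in its image.
\end{proposition}
\noindent{\it Proof.}
Suppose that such a map exists, and let $k:=\rank X_0$. In the coordinates of Lemma~\ref{lem:prod}, its open image contains a point whose component in $\K^{n-k}_{r-k}$ has rank $r-k-2$. Apply Lemma~\ref{lem:prod}, without constraints, to this component. We obtain an open Euclidean ball $M$ and a continuous, open and discrete map
\[
\psi\colon M\to\R^\ell\times\K^q_2,\qquad\psi(y_0)=(0,O),
\]
for some $y_0\in M$ and $\ell\ge0$, where $q:=n-r+2\ge4$. The points whose second component has rank two form a dense open subset of the target. This subset is a manifold of dimension $N:=\ell+2q-1$.

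We first check that $\dim M=N$. Let $M_j$ be the set of $y$ such that no other point of the fiber through $y$ is at distance less than $1/j$ from $y$. These sets cover $M$ because $\psi$ is discrete, and they are closed because $\psi$ is open. By Baire's theorem one of them has an interior point, so $\psi$ is injective on some open ball. It maps that ball homeomorphically onto an open set. Invariance of domain gives $\dim M=N$.

Let $S_i\subset M$ be the closed set on which the second component of $\psi$ has rank at most $i$. By (T1), $\dim S_1\le\ell+q\le N-3$ and $\dim S_0\le\ell\le N-7$. By (T2), $M\setminus S_1$ is connected and
\begin{equation}\label{eq:van}
H^1(M\setminus S_1;\mathbb{Z}/2)=0,\qquad H^2(M\setminus S_0;\Q)=0 .
\end{equation}

Next we lift $\psi$. Let $\Gamma:=\{\zeta\zeta^*\colon\zeta\in\C^q\}$. For $\zeta=u+iv$ we have ${\rm Re}(\zeta\zeta^*)=uu^\top+vv^\top$. Rotating the factor $[u\ v]$ leaves $\zeta\zeta^*$ unchanged, and reflecting it conjugates $\zeta\zeta^*$. Thus ${\rm Re}\colon\Gamma\to\K^q_2$ is a proper surjection with fibers $\{H,\overline H\}$. It is a two-sheeted covering over the matrices of rank two, and it is one-to-one over those of rank at most one. By \eqref{eq:van}, every two-sheeted covering of $M\setminus S_1$ is trivial, so $\psi$ has a continuous lift to $\R^\ell\times\Gamma$ on $M\setminus S_1$. On $S_1$ there is only one possible value of a lift, and properness shows that the resulting extension is continuous. We obtain a continuous discrete map
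\[
\widehat\psi\colon M\to\R^\ell\times\Gamma
\]
that is open on $M\setminus S_1$. It sends $M\setminus S_0$ into
\[
T:=\R^\ell\times(\Gamma\setminus\{O\})\cong\R^\ell\times(0,\infty)\times\C{\rm P}^{q-1}.
\]
This is a connected oriented $N$-manifold, and it carries a nonzero class $\omega\in H^2(T;\Q)$.

Take a closed ball $U\subset M$ around $y_0$ containing no other preimage of $(0,O)$. For small $\eta>0$, the set $G:=\{(p,H)\in T\colon\|p\|<\eta,\ \tr H<\eta\}$ misses $\widehat\psi(\partial U)$. Then $\Omega:=U\cap\widehat\psi^{-1}(G)$ is open, and the restriction $f\colon\Omega\to G$ of $\widehat\psi$ is proper. Since $G$ is connected, $f$ has a degree. As $S_1$ has empty interior, there is a point $y\in\Omega\setminus S_1$ near $y_0$. All preimages of $f(y)$ lie in the connected set $M\setminus S_1$. By (T3), their local degrees are nonzero and of one sign. Hence $\deg f\ne0$.

By Poincar\'e duality, a proper map of nonzero degree between oriented manifolds is injective on rational cohomology. The inclusion $G\subset T$ is a homotopy equivalence, so $f^*(\omega|_G)\ne0$. However, $f^*(\omega|_G)$ is the restriction to $\Omega$ of $\widehat\psi^*\omega\in H^2(M\setminus S_0;\Q)$, which is zero by \eqref{eq:van}. This is a contradiction. \qed

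\begin{theorem}\label{th:cont}
Let $1\le r<n$. A parametrization of $\K$ that is both strict and faithful exists if and only if $r=1$ or $r=n-1$.
\end{theorem}
\noindent{\it Proof.}
By Lemmas~\ref{lem:basic} and \ref{lem:open}, a parametrization is strict and faithful exactly when it is discrete and open. For $2\le r\le n-2$, Proposition~\ref{prop:top} with $m=0$ and $X_0=O$ excludes this. For $r=1$, the map $y\mapsto yy^\top$ is discrete and open. For $r=n-1$, the map $Y\mapsto Y-\lambda_{\min}(Y)I$ is a homeomorphism from the symmetric matrices of trace zero onto $\K$. \qed

\section{Smooth models}
The parametrization just given for $r=n-1$ is not differentiable, so second-order methods cannot use it. For smooth models, we now determine how many variables a second-order guarantee requires.

Let $\varphi$ be a $C^2$ map from an open subset of $\R^d$ into $\F$, and let $X_0:=\varphi(y_0)$. The discussion is local, so it covers manifolds through their charts. The map need not be onto, and it may depend on $\A$ and $b$. We test it on the problem of fitting a matrix $X'\in\F$, with
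\[
\delta(y):=\|\varphi(y)-X'\|,\qquad g(y):=\delta(y)^2 .
\]

\begin{definition}
The map $\varphi$ has the {\it uniform strict saddle property} at $y_0$ if there is $c>0$ such that, for all $y$ near $y_0$ and all $X'\in\F$ near $X_0$,
\begin{equation}\label{eq:ss}
\|\nabla g(y)\|\ge c\,\delta(y)^{3/2}\quad\mbox{or}\quad\lambda_{\min}(\nabla^2g(y))\le-c\,\delta(y).
\end{equation}
It has the {\it error bound property} at $y_0$ if there is $\kappa>0$ such that, for all such $y$ and $X'$, some $y'$ satisfies
\begin{equation}\label{eq:eb}
\varphi(y')=X',\qquad\|y'-y\|\le\kappa\,\delta(y)^{1/2}.
\end{equation}
\end{definition}

Condition \eqref{eq:ss} says that approximate second-order stationary points are approximate solutions: if $\|\nabla g(y)\|\le\varepsilon^{3/2}$ and $\nabla^2g(y)\succeq-\varepsilon I$, then $\delta(y)$ is at most a constant times $\varepsilon$. By Lemma~\ref{lem:bm}, the Burer--Monteiro parametrization of $\K$ has both properties everywhere, with constants depending only on $r$.

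The first property implies the second. The proof uses the penalization behind Ekeland's variational principle \cite{Ek74}.

\begin{lemma}\label{lem:eb}
If $\varphi$ has the uniform strict saddle property at $y_0$, then it has the error bound property at $y_0$.
\end{lemma}
\noindent{\it Proof.}
Choose a closed ball $U$ around $y_0$ on which \eqref{eq:ss} holds, and a constant $\Lambda\ge c$, such that
\[
\|\nabla^2\varphi(y)[v,v]\|\le\Lambda,\qquad\|(\nabla^2\varphi(y)-\nabla^2\varphi(\tilde y))[v,v]\|\le c/8
\]
for all $y,\tilde y\in U$ and all unit vectors $v$. Put $\tau:=\sqrt c/\Lambda$ and $\theta:=c\tau^2=\Lambda^2\tau^4\le1$, and fix $0<\gamma<\min\{c/4,\,c\tau/32\}$.

Given $y$ and $X'$, let $y'$ minimize $\delta(\cdot)^{1/2}+\gamma\|\cdot-y\|$ on $U$, and write $\delta':=\delta(y')$. Then $\delta'\le\delta(y)$ and $\gamma\|y'-y\|\le\delta(y)^{1/2}$. It suffices to show that $\delta'=0$. If $(y,X')$ is close enough to $(y_0,X_0)$, the ball of radius $t:=\tau\sqrt{\delta'}$ around $y'$ lies in the interior of $U$.

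Suppose that $\delta'>0$. By minimality, the gradient of $\delta^{1/2}$ at $y'$ has norm at most $\gamma$. Hence $\|\nabla g(y')\|\le4\gamma\delta'^{3/2}<c\delta'^{3/2}$, and \eqref{eq:ss} gives a unit vector $v$ with $\nabla^2g(y')[v,v]\le-c\delta'$. Define
\[
Z_\pm:=\varphi(y')-X'\pm t\,\nabla\varphi(y')v+\tfrac{t^2}2\nabla^2\varphi(y')[v,v].
\]
Expanding the squares, we find
\begin{align*}
\tfrac12\big(\|Z_+\|^2+\|Z_-\|^2\big)
&=\delta'^2+\tfrac{t^2}2\nabla^2g(y')[v,v]+\tfrac{t^4}4\|\nabla^2\varphi(y')[v,v]\|^2\\
&\le\delta'^2(1-\theta/4).
\end{align*}
So $\|Z_\pm\|\le\delta'(1-\theta/8)$ for one of the signs. The Taylor remainder is at most $ct^2/16=\theta\delta'/16$, and therefore $\delta(y'\pm tv)\le\delta'(1-\theta/16)$ for this sign. The step lowers $\delta^{1/2}$ by at least $\sqrt{\delta'}\,\theta/32$ and raises the penalty by at most $\gamma\tau\sqrt{\delta'}$, which is smaller. This contradicts the choice of $y'$. \qed
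\bigskip

To describe the optimal models, we introduce the partially triangular matrices
\[
\L^{n\times r}_k:=\{S\in\R^{n\times r}\colon S_{ij}=0\mbox{ whenever }i\le k\mbox{ and }i<j\}.
\]
The choice $k=0$ gives the model of \cite{BM03}, and $k=r-1$ gives that of \cite{YIFY}.

\begin{theorem}\label{th:smooth}
Let $X_0\in\F$ be nondegenerate of rank $k$, where $0\le k<r<n$, and put
\[
d_*:=D-m+\frac{(r-k)(r-k-1)}2 .
\]
\begin{itemize}
\item[(i)] If a $C^2$ map from an open subset of $\R^d$ into $\F$ has the uniform strict saddle property, or only the error bound property, at some preimage of $X_0$, then $d\ge d_*$.
\item[(ii)] Some smooth map with $d=d_*$ has the error bound property at a preimage of $X_0$.
\item[(iii)] Let $m=0$, and order the coordinates so that the leading $k\times k$ block of $X_0$ is nonsingular. Then $S\mapsto SS^\top$ on $\L^{n\times r}_k$ has $d_*$ variables and has the uniform strict saddle property at a preimage of $X_0$.
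\end{itemize}
\end{theorem}
\noindent{\it Proof.}
We use the coordinates of Lemma~\ref{lem:prod}, which change distances by bounded factors. Put $\K':=\K^{n-k}_{r-k}$ and $\nu:=(n-k)(r-k)$. A direct computation gives $d_*=\ell+\nu$.

(i) By Lemma~\ref{lem:eb}, we may assume the error bound property at the preimage, which we take to be $y_0=0$. Write $\varphi(y)=(p(y),S(y))\in\R^\ell\times\K'$, with $p(0)=0$ and $S(0)=O$. Since $S(y)\succeq O$, we have $\nabla S(0)=0$. Therefore
\[
Q(w):=\tfrac12\nabla^2S(0)[w,w]=\lim_{t\downarrow0}t^{-2}S(tw)
\]
uniformly on bounded sets. The quadratic map $Q$ takes values in the closed cone $\K'$.

Let $w\in\R^d$ and $S'\in\K'$. For small $t>0$, apply \eqref{eq:eb} to the point $tw$ and the target $(p(tw),t^2S')$. This gives a point $tw_t$ with
\[
t^{-2}S(tw_t)=S',\qquad\|w_t-w\|\le\kappa'\|t^{-2}S(tw)-S'\|^{1/2},
\]
where $\kappa'$ does not depend on $w$, $S'$ or $t$. An accumulation point $w'$ of $w_t$ as $t\downarrow0$ satisfies $Q(w')=S'$ and $\|w'-w\|\le\kappa'\|Q(w)-S'\|^{1/2}$. Hence $Q$ is an open map onto $\K'$. Since $1\le r-k<n-k$, Theorem~\ref{th:quad} gives $Q=LL^\top$ with $L$ onto $\R^{(n-k)\times(r-k)}$, and $L$ is linear because $Q(0)=O$.

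It follows that the Hessian of $h:=\tr S$ at $0$ has rank $\nu$. Choose $\nu$ partial derivatives of $h$ whose gradients at $0$ are independent. Near $0$, their common zeros form a $C^1$ submanifold $\Sigma$ of dimension $d-\nu$. Every zero of $S$ minimizes $h$, so the zeros of $S$ near $0$ lie in $\Sigma$. Now apply \eqref{eq:eb} to $y=0$ and the targets $(p',O)$. It shows that $p(\Sigma)$ contains a neighborhood of $0$ in $\R^\ell$. As $p$ is $C^1$, this requires $d-\nu\ge\ell$.

(ii) By Lemma~\ref{lem:bm}(i), the map $(p,R)\mapsto(p,RR^\top)$ on $\R^\ell\times\R^{(n-k)\times(r-k)}$ has the error bound property at the origin.

(iii) The dimension of $\L^{n\times r}_k$ is $nr-kr+\frac{k(k+1)}2=d_*$. By a QR factorization, $X_0=S_0S_0^\top$ for some $S_0\in\L^{n\times r}_k$ whose first $k$ diagonal entries are positive. For $R\in\R^{n\times r}$ near $S_0$, apply the Gram--Schmidt process to the first $k$ rows of $R$, followed by the last $r-k$ coordinate vectors. Let $U(R)$ be the orthogonal matrix with the resulting columns, and put $\pi(R):=RU(R)$. Then $\pi$ is smooth, takes values in $\L^{n\times r}_k$, fixes the points of this space near $S_0$, and preserves $RR^\top$.

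Let $g$ be the fitting objective on $\L^{n\times r}_k$. The corresponding objective on $\R^{n\times r}$ is $\tilde g=g\circ\pi$ near $S_0$. By the chain rule, there is a constant $\Lambda$, independent of $X'$, such that
\[
\|\nabla\tilde g\|\le\Lambda\|\nabla g\|,\qquad
\lambda_{\min}(\nabla^2\tilde g)\ge-\Lambda\big(\|\nabla g\|+\max\{0,-\lambda_{\min}(\nabla^2g)\}\big)
\]
on $\L^{n\times r}_k$ near $S_0$. By Lemma~\ref{lem:bm}(ii), $\tilde g$ satisfies \eqref{eq:ss} with a constant $c$. Hence $g$ satisfies it with the constant $c/(2\Lambda)$ whenever $\delta\le1$. \qed
\bigskip

Taking $m=0$ and $X_0=O$, and using Lemma~\ref{lem:bm} for the upper bound, we obtain the minimality of the Burer--Monteiro model among all smooth ones.

\begin{corollary}
For $1\le r<n$, the least dimension of a manifold that admits a $C^2$ parametrization of $\K$ with the uniform strict saddle property at every point is $nr$. The same holds for the error bound property.
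\end{corollary}

\begin{remark}
Adapting the parametrization to the constraints does not remove the obstruction. For the max-cut relaxation, the constraints are $X_{jj}=1$, and every cut matrix $vv^\top$ with $v\in\{-1,1\}^n$ is nondegenerate. If $2\le r<n$, Theorem~\ref{th:smooth} gives $d_*=(n-1)(r-1)$ at these points. This is the number of variables left in the usual product of $n$ spheres after one row of $R$ is fixed. For $3\le r\le n-2$, Proposition~\ref{prop:top} also shows that this feasible set has no open discrete parametrization.
\end{remark}

\section{Conclusion}
We have shown that the redundant variables of the Burer--Monteiro model are needed for its worst-case guarantees. For $r<n$, it is the only faithful quadratic model up to an affine substitution, and it has the fewest variables among $C^2$ models with the uniform strict saddle property. For $2\le r\le n-2$, no continuous model is both faithful and strict. Near a matrix of rank $k$, the triangular structure of \cite{YIFY} can be imposed on $k$ rows, and no smooth model with the error bound property saves more. A method that is to keep these guarantees must therefore work with nonisolated minima, for instance through quadratic growth relative to the solution set \cite{Di26}.

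The case $r=n$ remains open. Remark~\ref{rem:full} gives an open quadratic parametrization of the whole semidefinite cone with $n^2-n+1$ variables, and we do not know whether fewer can suffice.

\end{document}
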